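\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Xu}{\mathbb{X}_u}
\newcommand{\Xs}{\mathbb{X}_s}
\newcommand{\V}{\mathbb{V}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\Jg}{J^{\mathrm{g}}}
\newcommand{\Jr}{J^{\mathrm{rob}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{An Entropy Threshold for Robustness to Incorrect Models\\ in Partially Observed Linear Control}
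\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kara and Y\"uksel showed that a measurement channel which is continuous in total variation makes discounted control with bounded costs robust to weakly small model errors. We determine what happens under the average cost criterion for linear plants with quadratic cost, Gaussian measurement noise, a known initial state, and bounded, centered i.i.d.\ disturbances of arbitrary law $\mu$. The plant may be unstable. It is stabilizable and observable, with no pole at zero or on the unit circle.

The best cost that can be guaranteed under vanishing model errors is shown to be the optimal cost for a certain Gaussian initial state. It is continuous in the model, and it can exceed the nominal optimum. For finitely supported $\mu$, almost every state matrix and almost every state weight, the two costs agree, and the optimal cost is continuous at the model, if and only if the entropy $H(\mu)$ is at least the rate $\cI$ at which information passes through the sensor. For fully actuated plants this holds for every state weight, and the jump is of order $(\cI-H(\mu))^+$. Laws with a density never produce a jump. Exceptional state matrices do occur: for a scalar plant with $\pm1$ disturbances and unit measurement noise, the optimal cost is a discontinuous function of the pole at the golden ratio.
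\end{abstract}

\section{Introduction}

\subsection{Preliminaries}
This paper asks when the optimal long-run performance of a partially observed system survives an arbitrarily small error in its model. We consider
\begin{equation}\label{plant}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t,\qquad x_0=0,
\end{equation}
with $x_t\in\R^d$ and $y_t\in\R^p$. The disturbances $w_t$ are i.i.d.\ with law $\mu$. The measurement noises $v_t$ are i.i.d.\ standard Gaussian and independent of the disturbances. Any nonsingular noise covariance reduces to this one by rescaling $C$. A \emph{model} is a tuple $M=(A,B,C,\mu)$.

Write $y_{\le t}=(y_0,\dots,y_t)$ and $y_{<t}=y_{\le t-1}$. An admissible policy $\gamma$ chooses $u_t$ as a measurable function of $y_{\le t}$. For fixed positive definite weights $Q$ and $R$, let
\[
J(M,\gamma)=\limsup_{T\to\infty}\frac1T\,E\sum_{t=0}^{T-1}\big(x_t^\top Qx_t+u_t^\top Ru_t\big),
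\qquad J^*(M)=\inf_\gamma J(M,\gamma).
\]
Optimal policies are in general nonlinear, because $\mu$ is not Gaussian. We study the following versions of the three problems posed by Kara and Y\"uksel \cite{KY}.

\medskip
\noindent\textbf{Problem P1: Continuity.} At which models is $J^*$ continuous?

\medskip
\noindent\textbf{Problem P2: Robustness.} The \emph{robust value}
\[
\Jr(M)=\inf_\gamma\,\limsup_{M'\to M}J(M',\gamma)
\]
is the limit of the minimax cost as a neighborhood of uncertainty shrinks to $M$. When is it equal to $J^*(M)$, and how can it be approached when only an approximate model is available?

\medskip
\noindent\textbf{Problem P3: Empirical consistency.} What can be achieved when $\mu$ is replaced by an empirical law?

\subsection{Literature Review}
Kara and Y\"uksel \cite{KY} treat discounted problems with bounded costs and compact action sets. They prove continuity and robustness when the transition kernels converge weakly and continuously and the channel is continuous in total variation. Average cost results for fully observed models are given in \cite{KRY,ZSY}. For partially observed models, Demirci, Kara and Y\"uksel \cite{DKY} obtain average cost bounds under contraction conditions on the filter kernel. The relation between this notion of robustness and the minimax notion is examined in \cite{RSP}. The average cost results just cited give sufficient conditions, and they do not cover unstable plants of the form \eqref{plant}.

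In the Gaussian case, certainty equivalence has a small loss under small parameter errors \cite{MTR}, although margins can be poor \cite{Doyle} and learning can be expensive \cite{Lee}. It is classical that the Kalman filter can have several steady states when the noise fails to excite an unstable mode \cite{CGS}. We find that the nonlinear filter can have two steady states even when every mode is excited, and that this is decided by the entropy of the noise. Other phase transitions in nonlinear filtering were found by van Handel \cite{vH} and by Rebeschini and van Handel \cite{RvH}. Relative entropy was used to control filtering errors in \cite{COC,Weissman}, and unstable plants were viewed as channel codes by Elia \cite{Elia}.

The closest mathematical precedent lies in fractal geometry. For an uncontrolled scalar plant with pole $a>1$, the limit of $a^{-t}x_t$ has a self-similar law. Hochman \cite{Hochman} proved that its dimension is $\min\{1,H(\mu)/\log a\}$ under an exponential separation condition, and Rapaport \cite{Rapaport} treated diagonal self-affine systems. We need a counterpart of these theorems for laws conditioned on noisy measurements, with a general state matrix. The plan of our proof is Hochman's: entropy left over at fine scales would force too much growth of entropy under convolution. In place of his inverse theorem we use a direct correlation estimate. Working with Gaussian smoothing and local variances at each scale is in the spirit of Kittle \cite{Kittle} and of Kittle and Kogler \cite{KK}. The argument for Pisot poles adapts that of Erd\H{o}s \cite{Erdos}.

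\subsection{Some Examples and the Convergence Criterion for Models}
We write $M_n\to M$ if the matrices converge and $\mu_n\to\mu$ weakly. The transition kernels then converge in the continuous weak sense of \cite{KY}. The Gaussian channel is continuous in total variation.

Two scalar examples with $a=2$ show what can go wrong.
\begin{itemize}
\item[(i)] If $\mu=\delta_0$, the state stays at zero and the cost is zero. An arbitrarily small disturbance forces the controller to use its noisy measurements, at a cost bounded away from zero.
\item[(ii)] If $w_t=\pm1$, the state lies on a lattice whose position the controller knows. This helps it to reject measurement noise. A small continuous perturbation of $\mu$ is amplified by the plant, and eventually erases the lattice.
\end{itemize}
For a typical pole there is no lattice. An advantage of the same kind nevertheless persists when the sensor carries more than enough information to decode the disturbances.

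\subsection{Summary of results and contributions}
All models in the paper satisfy the following assumption, for a fixed $r_0>0$.

\begin{assumption}\label{ass}
\leavevmode
\begin{itemize}
\item[(a)] $A$ is invertible and has no eigenvalue of modulus one.
\item[(b)] $(A,B)$ is stabilizable and $(A,C)$ is observable.
\item[(c)] $\mu$ has mean zero and is supported in $\{|w|\le r_0\}$.
\end{itemize}
\end{assumption}

An \emph{unstable mode} is a nonzero complex row vector $q$ with $qA=\lambda q$ and $|\lambda|>1$.

\begin{definition}
Let $\mu$ have finite support $\mathcal S$. The pair $(A,\mu)$ is \emph{separated} if for every unstable mode $q$ there is $\kappa>0$ such that, for all large $n$ and all distinct $w,w'\in\mathcal S^n$,
\[
\Big|\sum_{k=0}^{n-1}qA^k(w_k-w_k')\Big|\ge\kappa^n .
\]
\end{definition}

For each finitely supported $\mu$, this holds for Lebesgue almost every $A$ (Lemma \ref{generic}).

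In Section \ref{gauss} we specify a Gaussian vector $\zeta$ on the unstable subspace of $A$. Let $\Jg(M)$ be the optimal average cost when $x_0=\zeta$ and the controller does not observe $\zeta$. Consider the information rate
\[
\lim_{n\to\infty}\frac1n\,I(x_0,w_{<n};y_{<n})
\]
of the uncontrolled plant. We denote it by $\cI$ when $x_0=\zeta$ and by $\cI_0$ when $x_0=0$, and we put $\Delta=\cI-\cI_0$. Our results are as follows.
\begin{itemize}
\item The robust value equals $\Jg$, which is continuous in the model. It is approached by policies designed from approximate models (Theorems \ref{cont} and \ref{robust}).
\item $J^*$ is continuous at $M$ if and only if $J^*(M)=\Jg(M)$ (Theorem \ref{cont}). The condition $\Delta=0$ is sufficient. It is also necessary for almost every $Q$. If $B$ has rank $d$, it is necessary for every $Q$, and $\Jg-J^*$ is comparable to $\Delta$ (Theorem \ref{gap}).
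\item If $(A,\mu)$ is separated, then
\[
\Delta=\big(\cI-H(\mu)\big)^+ .
\]
If no unstable mode sees a purely atomic disturbance, then $\Delta=0$ (Theorem \ref{threshold}). This is the main result.
\item Separation cannot be dropped. Scalar plants with $\pm1$ disturbances and a Pisot pole are points of discontinuity at every noise level (Theorem \ref{scalar}).
\end{itemize}
The discontinuities require the initial state to be known exactly. For atomic laws that are not separated, the criterion in terms of $\Delta$ remains valid, but we do not evaluate $\Delta$ in general.

We write $H$ for Shannon entropy, with $H(\mu)=\infty$ unless $\mu$ is purely atomic, and $h$ for differential entropy. The symbol $\lesssim$ hides constants that do not depend on time indices or on the vectors involved. Two standard facts are used often.
\begin{itemize}
\item[(G1)] If $\nu$ is a standard Gaussian vector independent of $(X,\mathcal G)$, then $I(X;X+\nu\mid\mathcal G)\le\frac12E|X-E[X|\mathcal G]|^2$.
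\item[(G2)] Let a random vector with values in a fixed ball be observed through a linear map in independent nonsingular Gaussian noise. The error covariance of its conditional mean, and the entropy of the observation, are jointly continuous in its law, the map and the noise covariance. This follows from Bayes' formula and dominated convergence.
\end{itemize}

\section{Continuity of the Optimal Cost with respect to the Model}

Unless a policy is named, the plant is run with $u_t\equiv0$. Initial states are independent of the noises.

\subsection{Gaussian initial states}\label{gauss}
Let $\R^d=\Xu\oplus\Xs$ be the splitting into the unstable and stable subspaces of $A$. By observability,
\[
\Gamma(x)=\sum_{k\ge1}|CA^{-k}x|^2
\]
is a positive definite quadratic form on $\Xu$. For an $A$-invariant subspace $\V\subset\Xu$, let $\zeta_\V$ be the Gaussian vector on $\V$ with density proportional to $e^{-\Gamma/2}$. For the plant started from $x_0=\zeta_\V$, define
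\[
\iota_\V(t)=h(y_t\mid y_{<t})-h(v_0),\qquad \Pi_\V(t)=\Cov\big(x_t-E[x_t|y_{\le t}]\big).
\]
The subscript $0$ refers to $\V=\{0\}$. We put $\zeta=\zeta_{\Xu}$, $\Sigma=\Cov\zeta$ and $S=C\Sigma C^\top+I$.

\begin{lemma}\label{stationary}
\leavevmode
\begin{itemize}
\item[(a)] There is a linear map $L_\V:\R^p\to\V$ such that $A\zeta_\V-L_\V(C\zeta_\V+v_0)$ has the law of $\zeta_\V$ and is independent of $C\zeta_\V+v_0$.
\item[(b)] With $L=L_{\Xu}$, the matrix $F=A-LC$ is stable, and $\frac12\log\det S=\sum_{|\lambda_j|>1}\log|\lambda_j|$, where the $\lambda_j$ are the eigenvalues of $A$.
\item[(c)] $\iota_\V(t)$ and $\Pi_\V(t)$ are nondecreasing in $t$ and have finite limits $\cI_\V$ and $\Pi_\V$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Given $C\zeta_\V+v_0$, the precision form of $\zeta_\V$ is $\Gamma(x)+|Cx|^2=\Gamma(Ax)$. So that of $A\zeta_\V$ is $\Gamma$. Take for $L_\V$ the map giving the conditional mean of $A\zeta_\V$.

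(b) $F$ preserves $\Xu$ and agrees with $A$ on $\R^d/\Xu$, where it is stable. The residual in (a) is $\eta=F\zeta-Lv_0$. Its cross-covariance with $A\zeta$ equals both $F\Sigma A^\top$ and $\Sigma$. Hence $F|_{\Xu}$ is similar to the inverse transpose of $A|_{\Xu}$, and is stable. Also,
\[
\tfrac12\log\det S=I(\zeta;C\zeta+v_0)=h(A\zeta)-h(\eta)=\log\big|\det A|_{\Xu}\big| .
\]

(c) By (a), given $(y_0,w_0)$ the state $x_1$ is a known vector plus a copy of $\zeta_\V$. Additional conditioning on $w_0$ therefore turns each quantity at time $t+1$ into the same quantity at time $t$. This gives monotonicity, as in \cite{Birch}. The linear observer with gain $L$ has bounded mean square error, which gives boundedness.
\end{proof}

By the chain rule, $\cI=\cI_{\Xu}$, and the two meanings of $\cI_0$ agree. The matrices $\Sigma,S,L,F$ are continuous in the model, since the spectral projection onto $\Xu$ is.

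The observer just mentioned is
\begin{equation}\label{observer}
\bar x_{t+1}=A\bar x_t+Bu_t+Le_t,\qquad e_t=y_t-C\bar x_t,\qquad \bar x_0=0 .
\end{equation}
Suppose $x_0=\zeta+\xi_0$, where $\xi_0$ is independent of $\zeta$ and $|\xi_0|\le r_0\sum_k\|F^k\|$. Define
\[
\xi_{t+1}=F\xi_t+w_t,\qquad \eta_{t+1}=F\eta_t-Lv_t,\quad \eta_0=\zeta,\qquad \epsilon_t=C\eta_t+v_t .
\]
Then
\begin{equation}\label{white}
x_t=\bar x_t+\xi_t+\eta_t,\qquad e_t=C\xi_t+\epsilon_t,\qquad Ax_t=A\bar x_t+Le_t+F\xi_t+\eta_{t+1}.
\end{equation}
The $\xi_t$ are uniformly bounded. By Lemma \ref{stationary}(a), the $\epsilon_t$ are i.i.d.\ $N(0,S)$, and $\eta_{t+1}\sim N(0,\Sigma)$ is independent of $\epsilon_{\le t}$. The process $(\eta,\epsilon)$ is independent of $(\xi_0,w)$. The map from $y_{\le t}$ to $e_{\le t}$ is linear with determinant one. Consequently
\begin{equation}\label{errcov}
A\Cov\big(x_t-E[x_t|y_{\le t}]\big)A^\top=\Sigma+F\Cov\big(\xi_t-E[\xi_t|e_{\le t}]\big)F^\top ,
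\end{equation}
and, taking $\xi_0=0$,
\begin{equation}\label{rate}
\cI=\sum_{|\lambda_j|>1}\log|\lambda_j|+\lim_{n\to\infty}\frac1nI(w_{<n};e_{<n})\ \le\ \frac12\log\det S_\mu .
\end{equation}
Here $S_\mu$ is the innovation covariance of the stabilizing steady-state Kalman filter for the disturbance covariance $\Sigma_\mu=\Cov w_0$. The inequality holds because Gaussian laws maximize entropy for a given covariance.

Let $P$ be the stabilizing solution of the control Riccati equation, and put
\[
\Psi=R+B^\top PB,\qquad K_0=\Psi^{-1}B^\top P,\qquad K=K_0A,\qquad
j(\Pi)=\tr(P\Sigma_\mu)+\tr(K^\top\Psi K\Pi).
\]

\begin{lemma}\label{cost}
$J^*(M)=j(\Pi_0)$ and $\Jg(M)=j(\Pi_{\Xu})$.
\end{lemma}

\begin{proof}
For a policy of finite cost, completion of squares gives
\begin{equation}\label{square}
E\sum_{t<T}(x_t^\top Qx_t+u_t^\top Ru_t)+E\,x_T^\top Px_T-E\,x_0^\top Px_0
=T\tr(P\Sigma_\mu)+\sum_{t<T}E\big|\Psi^{1/2}(u_t+Kx_t)\big|^2 .
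\end{equation}
Since $Q$ is positive definite, $E|x_T|^2$ is bounded along a subsequence. The inputs change the state and the measurements by known amounts, so the filtering error does not depend on the policy. This gives the lower bounds. They are attained by $u_t=-KE[x_t|y_{\le t}]$, which keeps $E|x_t|^2$ bounded because $A-BK$ is stable.
\end{proof}

\subsection{The value of knowing the initial state}
We use the following result from \cite{BGMZ}. Let $f$ be the density of the convolution of $N(0,S)$ with a probability measure supported in a ball of radius $r$ in $\R^p$. Then $f$ satisfies the logarithmic Sobolev inequality
\begin{equation}\label{lsi}
\int f'\log\frac{f'}{f}\le c(S,r,p)\int f'\,\Big|\nabla\log\frac{f'}{f}\Big|^2
\end{equation}
for all smooth positive densities $f'$.

\begin{lemma}\label{means}
Let $x_0=\zeta+\xi_0$ as above, let $\Theta$ be a function of $(\zeta,\xi_0)$, and put $m_t=E[x_t|y_{\le t},\Theta]-E[x_t|y_{\le t}]$. There are $c_1,c_2>0$, depending only on $A,C,r_0$, such that
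\[
c_1\,I(\Theta;y_t\mid y_{<t})\le E|m_t|^2\le c_2\,I(\Theta;y_{t+1},\dots,y_{t+d}\mid y_{\le t}).
\]
\end{lemma}

\begin{proof}
Let $f$ and $f'$ be the densities of $y_t$ given $y_{<t}$ and given $(y_{<t},\Theta)$. Differentiating the Gaussian kernel gives the score identity $CE[x_t|y_{\le t}]=y_t+\nabla\log f(y_t)$ \cite{Masreliez}, and likewise for $f'$. Thus $Cm_t=\nabla\log(f'/f)(y_t)$. By \eqref{white}, $f$ is of the form required in \eqref{lsi}. Averaging \eqref{lsi} gives the first inequality.

By \eqref{white}, given $y_{\le t}$ the block $(y_{t+1},\dots,y_{t+d})$ is the sum of a known vector, a uniformly bounded vector, and an independent Gaussian vector of fixed covariance. Its conditional law is therefore sub-Gaussian about its mean, with a fixed variance proxy $s^2$. The Donsker--Varadhan inequality, applied to linear functions, shows that a change of law moves the mean by a squared distance of at most $2s^2$ times the relative entropy. Conditioning on $\Theta$ moves the mean by $(CA^km_t)_{k=1}^d$, since $w_t,w_{t+1},\dots$ are centered and independent of $(y_{\le t},\Theta)$. This is an injective function of $m_t$ by Assumption \ref{ass}. Averaging gives the second inequality.
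\end{proof}

\begin{theorem}\label{gap}
There are constants $c,c'>0$, independent of $\mu$, for which the following hold.
\begin{itemize}
\item[(i)] $0\le\Jg(M)-J^*(M)\le c'\Delta$.
\item[(ii)] If $B$ has rank $d$, then $\Jg(M)-J^*(M)\ge c\Delta$.
\item[(iii)] If $\Delta>0$, then $\Jg(M)>J^*(M)$ for all $Q$ outside a Lebesgue null set, which depends on $M$ and $R$.
\end{itemize}
\end{theorem}

\begin{proof}
Apply Lemma \ref{means} with $\xi_0=0$ and $\Theta=\zeta$. Revealing the initial state is equivalent to setting it to zero. Hence
\[
\Cov m_t=\Pi_{\Xu}(t)-\Pi_0(t),\qquad I(\zeta;y_t\mid y_{<t})=\iota_{\Xu}(t)-\iota_0(t)\longrightarrow\Delta .
\]
So $D=\Pi_{\Xu}-\Pi_0$ is positive semidefinite and $c_1\Delta\le\tr D\le c_2d\Delta$. By Lemma \ref{cost}, $\Jg-J^*=\tr(K^\top\Psi KD)$. This proves (i). It proves (ii) as well, since $K$ is then injective.

If $\Delta>0$, then $AD\neq0$. Moreover $A$ is unstable, so $B\ne0$. The matrix $D$ does not depend on $Q$, and $\Jg=J^*$ exactly when $B^\top PAD=0$. This confines $P$ to a proper subspace of the symmetric matrices. The map $Q\mapsto P$ is a local diffeomorphism, because its derivative is given by the Lyapunov equation $\delta P=(A-BK)^\top\delta P(A-BK)+\delta Q$. Part (iii) follows.
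\end{proof}

\subsection{The entropy threshold}
We now evaluate $\Delta$.

\begin{theorem}\label{threshold}
\leavevmode
\begin{itemize}
\item[(i)] For every model, $\Delta\ge(\cI-H(\mu))^+$.
\item[(ii)] If $\Delta>0$, then $qw_0$ has a purely atomic law for some unstable mode $q$.
\item[(iii)] If $\mu$ is finitely supported and $(A,\mu)$ is separated, then $\Delta=(\cI-H(\mu))^+$.
\end{itemize}
\end{theorem}

The proof rests on two lemmas, proved in the appendix. The first says that if $\Delta>0$, the measurements detect a displacement of the initial state at every scale. The second says that the future reveals little about the present state beyond what the past has revealed. Together they leave almost no uncertainty in the state at fine scales.

For an invariant subspace $\V\subsetneq\Xu$, choose a complement $\W$ of $\V$ in $\Xu$. Let $\pi$ be the projection onto $\W$ along $\V\oplus\Xs$, and let $\bar A=\pi A|_\W$. Then $\pi A=\bar A\pi$, and every eigenvalue of $\bar A$ has modulus greater than one. Composing a left eigenvector of $\bar A$ with $\pi$ gives an unstable mode $q$ with
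\begin{equation}\label{mode}
q=q\pi .
\end{equation}
Let $\sP_x$ be the law of $(y_t)_{t\ge0}$ when $x_0=x+\zeta_\V$. It is the translate of $\sP_0$ by $Ox=(CA^tx)_{t\ge0}$.

\begin{lemma}\label{tests}
Suppose $\Delta>0$. There are an invariant subspace $\V\subsetneq\Xu$, constants $i_0,c_0$, and $\W$-valued measurable functions $g_i$ of $y_{\le i}$, for $i\ge i_0$, such that $|g_i|\le c_0$ and $G_i(z)=\int g_i\,d\sP_{\bar A^{-i}z}$ satisfies
\begin{equation}\label{slope}
|G_i(z)-G_i(0)-z|\le c_0|z|^2,\qquad z\in\W .
\end{equation}
\end{lemma}

\begin{lemma}\label{budget}
Run the plant from $x_0=0$ and put $X=\pi x_n$. Draw a sequence $Y$ from $\sP_X$, using fresh noises. Then $I(X;Y\mid y_{<n})$ is finite for every $n$, and is $o(n)$ as $n\to\infty$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{threshold}]
(i) We have $\Delta\ge0$ by the proof of Theorem \ref{gap}. Also $\cI_0\le H(\mu)$, because $I(w_{<n};y_{<n})\le nH(\mu)$.

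(ii) Take $\V$ from Lemma \ref{tests}, and apply Lemma \ref{budget} with $n=1$. Then $X=\pi w_0$ and $I(X;Y)<\infty$. So for almost every value $x$ of $X$, the law $\sP_x$ has a density with respect to the law of $Y$. These densities lie in a separable $L^1$ space.

Put $\varepsilon=1/(2c_0)$, and let $x\ne x'$ be points of $\W$ with $|\bar A^{i_0}(x-x')|\le\varepsilon$. For some $i\ge i_0$, the vector $z=\bar A^i(x-x')$ satisfies $\varepsilon/\|\bar A\|<|z|\le\varepsilon$. By \eqref{slope}, $|G_i(z)-G_i(0)|\ge|z|/2$. Translation invariance gives
\[
\|\sP_x-\sP_{x'}\|_{TV}=\|\sP_{x-x'}-\sP_0\|_{TV}\ge\frac{\varepsilon}{2c_0\|\bar A\|}.
\]
By separability, each sufficiently small ball contains only countably many $x$ for which $\sP_x$ has such a density. Hence $X$ is purely atomic, and by \eqref{mode} so is $qw_0$.

(iii) If $\Delta=0$, the claim follows from (i). Suppose $\Delta>0$. We must show that $\cI_0=H(\mu)$.

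Take $\V$ from Lemma \ref{tests}, and $X,Y$ from Lemma \ref{budget}. Let $\nu_0,\nu_1,\dots$ be i.i.d.\ standard Gaussian vectors in $\W$, independent of everything else. Reveal $X$ one scale at a time through
\[
z_i=\bar A^iX+\nu_i,\qquad \cH_i=\sigma(y_{<n},z_{\le i}),\qquad \hat X_i=E[X|\cH_i].
\]
The rescaled error is
\[
\rho_i=\bar A^i(X-\hat X_i)=E[\nu_i|\cH_i]-\nu_i .
\]
Each of its moments is bounded uniformly in $i$ and $n$.

\emph{Step 1.} We claim that for every $s>0$ there are $k$ and $\delta>0$, independent of $i$ and $n$, such that
\begin{equation}\label{gain}
i\ge i_0+k\ \text{ and }\ E|\rho_i|^2\ge s\quad\Longrightarrow\quad I(z_{i+1};Y\mid\cH_i)\ge\delta .
\end{equation}
Put
\[
\rho=\bar A^{-k}\rho_i,\qquad
\tau=\bar A^{-k-1}\big(z_{i+1}-\bar A^{i+1}\hat X_i\big)=\rho+\bar A^{-k-1}\nu_{i+1},\qquad
g=g_{i-k}(Y-O\hat X_i).
\]
Given $(X,\cH_i,\nu_{i+1})$, the sequence $Y-O\hat X_i$ has law $\sP_{X-\hat X_i}$, and $X-\hat X_i=\bar A^{-(i-k)}\rho$. So the conditional mean of $g$ is $G_{i-k}(\rho)$. Since $E\rho=0$ and $\nu_{i+1}$ is independent of $\rho$, \eqref{slope} gives, for any $b\ge3$,
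\[
E\langle\tau,g\rangle=E\big\langle\rho,\,G_{i-k}(\rho)-G_{i-k}(0)\big\rangle
\ge E|\rho|^2-c_0E|\rho|^3
\ge\tfrac12E|\rho|^2-c_0(2c_0)^{b-3}E|\rho|^b .
\]
The last step separates the cases $|\rho|\le1/(2c_0)$ and $|\rho|>1/(2c_0)$. Now $E|\rho|^2\ge s\|\bar A\|^{-2k}$, while $E|\rho|^b\le c_b\theta^{bk}$ for a fixed $\theta<1$. Choose $b$ with $\theta^b\|\bar A\|^2<1$, and then $k$ large. We obtain
\[
E\langle\tau,g\rangle\ge\tfrac14s\|\bar A\|^{-2k}.
\]

Compare the true joint law with the law that has the same conditional marginals given $\cH_i$, but makes $z_{i+1}$ and $Y$ conditionally independent. Under the latter, $\langle\tau,g\rangle$ has mean zero, since $E[\tau|\cH_i]=0$. Under both laws its second moment is uniformly bounded. By Cauchy--Schwarz, their total variation distance is bounded below. Their relative entropy is $I(z_{i+1};Y\mid\cH_i)$, so Pinsker's inequality proves \eqref{gain}.

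\emph{Step 2.} The chain rule, data processing and Lemma \ref{budget} give
\[
\sum_{i\ge0}I(z_{i+1};Y\mid\cH_i)\le I(X;Y\mid y_{<n})=o(n).
\]
By \eqref{gain}, for each $s>0$ only $o(n)$ indices satisfy $E|\rho_i|^2\ge s$. Therefore $\sum_{i<mn}E|\rho_i|^2=o(n)$ for every fixed integer $m$. The mean square error of $X$ given $y_{<n}$ is bounded, so (G1) yields
\begin{equation}\label{fine}
I(X;z_{\le mn}\mid y_{<n})\lesssim1+\sum_{i<mn}E|\bar A\rho_i|^2=o(n).
\end{equation}

\emph{Step 3.} By separation and \eqref{mode}, distinct words $w_{<n}$ give values of $X$ at distance $\gtrsim\kappa^n$. Fix $m$ so large that the minimal distance between the corresponding values of $\bar A^{mn}X$ tends to infinity. Then $w_{<n}$ can be decoded from $z_{mn}$ with vanishing error probability, and Fano's inequality gives $H(w_{<n}\mid z_{mn})=o(n)$. Together with \eqref{fine},
\[
nH(\mu)-I(w_{<n};y_{<n})=H(w_{<n}\mid y_{<n})\le I(X;z_{\le mn}\mid y_{<n})+o(n)=o(n).
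\]
Thus $\cI_0=H(\mu)$.
\end{proof}

\begin{remark}
Part (iii) can be written as $\lim_n\frac1nH(w_{<n}\mid y_{<n})=(H(\mu)-\cI)^+$. A separated plant acts as a code for its own disturbances, with zero equivocation rate exactly when $H(\mu)\le\cI$.
\end{remark}

\subsection{A necessary and sufficient condition for continuity}
Let $x_0=\zeta+\xi_0$, where $\xi_0$ has the law of $\sum_{k\ge0}F^kw_k$. The process $(\xi_t,\eta_t,e_t)$ is then stationary. For this initial state define
\begin{equation}\label{window}
\phi_\ell(e_0,\dots,e_\ell)=E[\xi_\ell|e_{\le\ell}],\qquad
J_\ell(M)=j\Big(\Cov\big(x_\ell-E[x_\ell|y_{\le\ell}]\big)\Big).
\end{equation}

\begin{theorem}\label{cont}
The function $\Jg$ is continuous, and $J_\ell\downarrow\Jg$. For every model $M$,
\[
J^*(M)\le\liminf_{M'\to M}J^*(M'),\qquad \limsup_{M'\to M}J^*(M')=\Jg(M).
\]
The upper limit is attained along models with the same matrices and with $\mu_n\to\mu$ in total variation. In particular, $J^*$ is continuous at $M$ if and only if $J^*(M)=\Jg(M)$.
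\end{theorem}

\begin{proof}
By (G2) and \eqref{errcov}, the functions $j(\Pi_0(t))$, $j(\Pi_{\Xu}(t))$ and $J_\ell$ are continuous in $M$. The first two increase to $J^*$ and $\Jg$, which are therefore lower semicontinuous.

By stationarity and \eqref{errcov}, $J_\ell$ is nonincreasing in $\ell$. To find its limit, apply Lemma \ref{means} with $\Theta=\xi_0$. By \eqref{white} and (G1),
\[
I(\xi_0;y_{<n})\le I(\xi_0;e_{<n}\mid w_{<n})\le\frac12\sum_{t\ge0}E|CF^t\xi_0|^2<\infty .
\]
The chain rule then shows that $E|m_\ell|^2\to0$. When $\xi_0$ is revealed, the error covariance is $\Pi_{\Xu}(\ell)$. Hence $J_\ell\downarrow\Jg$, and $\Jg$ is also upper semicontinuous.

Since $J^*\le\Jg$, the upper limit of $J^*$ at $M$ is at most $\Jg(M)$. Let $\mu_n$ be the mixture of $\mu$ and the uniform law on $\{|w|\le r_0\}$, with weights $1-1/n$ and $1/n$. For the resulting models $M_n$, Theorem \ref{threshold}(ii) gives $\Delta=0$. By Theorem \ref{gap}, $J^*(M_n)=\Jg(M_n)\to\Jg(M)$.
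\end{proof}

Theorems \ref{gap}, \ref{threshold} and \ref{cont} together answer Problem P1 as follows.

\begin{corollary}\label{main}
\leavevmode
\begin{itemize}
\item[(i)] Suppose that $qw_0$ is not purely atomic for any unstable mode $q$, as when $A$ is stable or $\mu$ has a density. Then $J^*$ is continuous at $M$.
\item[(ii)] If $(A,\mu)$ is separated and $H(\mu)\ge\cI$, then $J^*$ is continuous at $M$.
\item[(iii)] If $H(\mu)<\cI$, then $J^*$ is discontinuous at $M$ for almost every $Q$, and for every $Q$ if $B$ has rank $d$.
\item[(iv)] If $(A,\mu)$ is separated and $B$ has rank $d$, then, with constants independent of $\mu$,
\[
c\,\big(\cI-H(\mu)\big)^+\le\limsup_{M'\to M}J^*(M')-J^*(M)\le c'\big(\cI-H(\mu)\big)^+ .
\]
\end{itemize}
\end{corollary}

\subsection{Scalar plants and the absence of continuity at Pisot poles}
A \emph{Pisot number} is a real algebraic integer $a>1$ whose other conjugates lie in the open unit disc. The distance from $a^k$ to the integers then decays geometrically.

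\begin{theorem}\label{scalar}
Let $x_{t+1}=ax_t+u_t+w_t$ and $y_t=x_t+\sigma v_t$, with $x_0=0$, $a>1$, $\sigma>0$, and $w_t=\pm1$ equally likely. For $a<2$, put $\sigma_+^2=4/(12-3a^2)$.
\begin{itemize}
\item[(i)] If $a\ge2$, then $J^*$ is discontinuous at this model for every $\sigma$.
\item[(ii)] For almost every $a\in(1,2)$, and for every rational $a\in(1,2)$, there is $\sigma_c\in(0,\sigma_+]$ such that $J^*$ is continuous at this model if and only if $\sigma\ge\sigma_c$.
\item[(iii)] If $a$ is a Pisot number, then $J^*$ is discontinuous at this model for every $\sigma$. If also $a<2$ and $\sigma>\sigma_+$, it is discontinuous as a function of the pole alone. This applies to $a=(1+\sqrt5)/2$ and $\sigma=1$.
\end{itemize}
\end{theorem}

\begin{proof}
Dividing $y_t$ by $\sigma$ puts the plant in the form \eqref{plant}. In the present units, $F=1/a$ and $e_t=\xi_t+\epsilon_t$ with $\epsilon_t\sim N(0,a^2\sigma^2)$. Since $B=1$, continuity is equivalent to $\Delta=0$.

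(i) We have $\cI\ge\iota_{\Xu}(1)=\log a+I(w_0;e_1)>\log2=H(\mu)$.

(ii) Separation holds for almost every $a$ by Lemma \ref{generic}. A nonzero polynomial with coefficients in $\{0,\pm1\}$ has no rational root in $(1,2)$. If its degree is less than $n$, its value at a rational number in $(1,2)$ with denominator $k$ has modulus at least $k^{-n}$. So rational poles are separated too.

Adding an independent Gaussian $\zeta'$ to the initial state changes $h(y_{<n})$ by at most $I(\zeta';\zeta+\zeta')$. Thus $\cI$ can be computed with an initial variance that does not depend on $\sigma$, and data processing shows that it is nonincreasing in $\sigma$. It is lower semicontinuous in $\sigma$, being the supremum of the $\iota_{\Xu}(t)$.

As $\sigma\to0$, the variable $e_{t+1}-e_t/a$ determines $w_t$ with vanishing error probability. By \eqref{rate} and Fano's inequality, $\cI\to\log a+\log2$. On the other hand, \eqref{rate} gives $\cI\le\frac12\log(1+s)$, where $s>0$ solves $s-a^2s/(1+s)=\sigma^{-2}$. If $\sigma\ge\sigma_+$, then $s\le3$ and $\cI\le\log2$. So $\{\sigma:\cI>\log2\}$ is an interval $(0,\sigma_c)$ with $0<\sigma_c\le\sigma_+$. Apply Theorem \ref{threshold}(iii).

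(iii) Let $x_0=\zeta$ and $\omega=2\pi a^r$. For large $r$, the Pisot property makes $\omega\sum_{k<t}a^kw_{t-1-k}$ uniformly close to $2\pi\mathbb Z$. Hence
\[
\big|E\,e^{\mathrm i\omega(y_t-a^t\zeta)}\big|\ge\tfrac12e^{-\omega^2\sigma^2/2}\qquad\text{for all }t.
\]
If $\Delta=0$, then $I(\zeta;y_t\mid y_{<t})\to0$. By Pinsker's inequality, the left side is then at most
\[
E\big|E[e^{\mathrm i\omega y_t}\mid y_{<t}]\big|+o(1)\le e^{-\omega^2a^2\sigma^2/2}+o(1),\qquad t\to\infty,
\]
where we used the independent Gaussian term $\epsilon_t$. For large $r$ the two bounds are incompatible. So $\Delta>0$.

Finally, let $a<2$ and $\sigma>\sigma_+$, and choose separated poles $a_n\to a$. By (ii), $J^*=\Jg$ at $a_n$ for large $n$. These values converge to $\Jg$ at $a$, which exceeds $J^*$ at $a$. For the golden ratio, $\sigma_+^2<0.97$.
\end{proof}

\section{Robustness to Incorrect Models}

\subsection{Absence of robustness of the exact filter}
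Even where $J^*$ is continuous, the usual optimal policy of a nearby model may destabilize the plant.

\begin{example}\label{naive}
Take a scalar plant with $a>1$ and $\mu\neq\delta_0$, and let $b$ be the largest point in the support of $\mu$. Design the policy $u_t=-K\hat x_t$ using the exact filter for a law $\mu'$ whose support lies below some $b'<b$. Such laws can be arbitrarily close to $\mu$.

After subtracting the effect of the inputs, $\hat x_t\le b'(a^t-1)/(a-1)$. With positive probability, the true disturbances satisfy $\sum_ka^{-k-1}w_k>b'/(a-1)$. On this event $x_t-\hat x_t$ grows like $a^t$. Since $K\ne0$, the average cost is infinite.
\end{example}

\subsection{The robust value}
Let $\gamma_\ell(M)$ be the policy that runs the observer \eqref{observer} and applies
\[
u_t=-K_0\big(A\bar x_t+Le_t+F\phi_\ell(e_{t-\ell},\dots,e_t)\big),
\]
with $\phi_\ell$ from \eqref{window}. The last term is omitted for $t<\ell$. This is a linear controller with a bounded nonlinear correction of finite memory.

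\begin{theorem}\label{robust}
If $M'\to M$ and $M''\to M$, then $J(M',\gamma_\ell(M''))\to J_\ell(M)$ for every $\ell$. Consequently
\[
\Jr(M)=\Jg(M),
\]
and $\Jr(M)=J^*(M)$ if and only if $J^*$ is continuous at $M$.
\end{theorem}

\begin{proof}
The function $\phi_\ell$ is bounded. Its derivatives are conditional covariances of bounded vectors, so it is Lipschitz. Both bounds are uniform near $M$.

In closed loop, $(\bar x_t,x_t-\bar x_t)$ obeys a linear recursion driven by the noises and by $\phi_\ell$. When $M'=M''=M$, its matrix is block triangular with diagonal blocks $A-BK$ and $F$. It is therefore stable, and the second moments of $x_t,\bar x_t,u_t$ are bounded uniformly in $t$ and in $M',M''$ near $M$.

Suppose first that the true model and the design model coincide. Starting from $x_0=0$ instead of $\zeta+\xi_0$ changes $x_t-\bar x_t$ only by $F^t(\zeta+\xi_0)$. In the stationary regime, \eqref{white} gives
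\[
u_t+Kx_t=K_0\big(\eta_{t+1}+F(\xi_t-\phi_\ell)\big).
\]
By \eqref{errcov} and \eqref{square}, $J(M'',\gamma_\ell(M''))=J_\ell(M'')$, which tends to $J_\ell(M)$.

Now run $\gamma_\ell(M'')$ on both $M'$ and $M''$. Use the same measurement noises, and couple the disturbances so that $E|w_t'-w_t''|^2\to0$. On $M'$,
\begin{align*}
x_{t+1}-\bar x_{t+1}={}&F''(x_t-\bar x_t)+w_t'-L''v_t\\
&+\big(A'-A''-L''(C'-C'')\big)x_t+(B'-B'')u_t .
\end{align*}
The second line is $o(1)$ in $L^2$, uniformly in $t$. So the two versions of $x_t-\bar x_t$, and of $e_t$, differ by $o(1)$ in the same sense. The process $\bar x_t$ is the output of the stable system $A''-B''K''$, driven by a Lipschitz function of $e_{t-\ell},\dots,e_t$. Hence the two versions of $(x_t,u_t)$ also differ by $o(1)$. This proves the first claim.

Taking $M''=M$ gives $\Jr(M)\le\inf_\ell J_\ell(M)=\Jg(M)$. Conversely, $\Jr(M)\ge\limsup_{M'\to M}J^*(M')=\Jg(M)$ by Theorem \ref{cont}, which also gives the last claim.
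\end{proof}

Corollary \ref{main} therefore answers Problem P2 as well. At a point of discontinuity, every policy loses at least the fixed amount $\Jg(M)-J^*(M)$ in the worst case over any neighborhood of $M$, however small.

\section{Implications for Data-Driven Learning}

\begin{corollary}[to Theorems \ref{cont} and \ref{robust}]
Let $\mu$ be supported in $\{|w|\le r_0/2\}$, and let $\mu_N$ be the empirical law of $N$ independent samples, shifted to have mean zero. Let $M_N$ consist of $\mu_N$ and strongly consistent estimates of $A,B,C$. Then, almost surely,
\[
\lim_{\ell\to\infty}\lim_{N\to\infty}J(M,\gamma_\ell(M_N))=\Jg(M).
\]
If $\Delta=0$, and in particular if $\mu$ has a density, this limit is $J^*(M)$, and $J^*(M_N)\to J^*(M)$ almost surely.
\end{corollary}

\begin{proof}
Almost surely, $M_N$ satisfies Assumption \ref{ass} for large $N$ and converges to $M$. Apply the two theorems and Theorem \ref{gap}(i).
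\end{proof}

\begin{remark}
The choice of policy matters. For an unstable scalar plant with known matrices and nonatomic $\mu$, the range of the sample is almost surely shorter than that of $\mu$. By Example \ref{naive} or its mirror image, for a pole $a>1$ the policy built on the exact filter of the empirical model has infinite cost for every $N$, although the optimal costs converge.
\end{remark}

\section{Conclusion}
For the linear plants of Assumption \ref{ass}, the performance lost to infinitesimal model errors is exactly the long-run value of knowing the initial state. For separated disturbance laws and almost every state weight, this value is positive precisely when the disturbance entropy is below the information rate of the sensor. Poles on the unit circle and nonlinear plants are not covered here.

\appendix
\section{Technical Results}

\subsection{Proof of Lemma \ref{tests}}
Fix any invariant $\V\subset\Xu$. Let $f_{n,x}$ be the density of $y_{\le n}$ when $x_0=x+\zeta_\V$, and define the seminorm
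\[
D_n(x)=\Big\|\frac{d}{ds}f_{n,sx}\Big|_{s=0}\Big\|_{L^1}.
\]
The densities are translates of each other. So the derivative has the same norm at every base point, and $\|f_{n,x}-f_{n,0}\|_{L^1}\le D_n(x)$. Integrating out $y_{n+1}$ gives $D_n\le D_{n+1}$.

A displacement in $\V$ is a shift of the Gaussian vector $\zeta_\V$. A displacement $A^{-n}z$ with $z\in\Xu$ is a shift of $v_{\le n}$ by $(CA^{t-n}z)_{t\le n}$. Hence
\begin{equation}\label{absorb}
D_n(x)\lesssim|x|\quad(x\in\V),\qquad D_n(A^{-n}z)\lesssim|z|\quad(z\in\Xu).
\end{equation}

\emph{Step 1: the undetectable directions.} By Lemma \ref{stationary}(a),
\[
f_{n+1,x}(y_0,\dots,y_{n+1})=f_{0,x}(y_0)\int f_{n,\,Ax+L_\V(y_0-Cx)+w}(y_1,\dots,y_{n+1})\,\mu(dw).
\]
Differentiate in $x$, and use \eqref{absorb} for $L_\V Cx\in\V$. This gives $D_{n+1}(x)\le D_n(Ax)+c|x|$.

For $z\in\Xu$, put $N_n(z)=D_n(A^{-n}z)$. Then $N_{n+1}(z)\le N_n(z)+c|A^{-n-1}z|$, and the last terms are summable. So $N_n$ converges to a seminorm $N$, uniformly on bounded sets by \eqref{absorb}. From $D_n\le D_{n+1}$ we get $N(A^{-1}z)\le N(z)$. Thus
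\[
\V'=\{z\in\Xu:N(z)=0\}
\]
is an invariant subspace. It contains $\V$ by \eqref{absorb}.

\emph{Step 2: $\cI_{\V'}\le\cI_\V$.} Fix an integer $\ell$ and a number $k>0$. Let $\nu$ be an independent standard Gaussian vector in $\V'$. Use a tilde for the plant started from $\zeta_\V+kA^{-n}\nu$, and no tilde for the plant started from $\zeta_\V$. The two densities of $y_{\le n}$ differ in $L^1$ by at most $k\,E N_n(\nu)$, which tends to zero. We first deduce that
\begin{equation}\label{tvent}
\tilde h(y_n\mid y_{<n})\le h(y_n\mid y_{<n})+o(1).
\end{equation}

Let $z^d+\sum_j\alpha_jz^{d-j}$ be the characteristic polynomial of $A$, and let $U=y_n+\sum_j\alpha_jy_{n-j}$. By the Cayley--Hamilton theorem, $U$ is a fixed linear function of the noises at times $n-d,\dots,n$. So its fourth moment is finite and depends neither on $n$ nor on the initial state. We may replace $y_n$ by $U$ on both sides of \eqref{tvent}.

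Let $\psi$ be the density of $U$ given $y_{<n}$ for the plant without a tilde. Let $\varphi$ be the standard Gaussian density, and put $\psi_\varepsilon=(1-\varepsilon)\psi+\varepsilon\varphi$. Since $\psi$ is a mixture of translates of $\varphi$, we have $0\le-\log\psi_\varepsilon(U)\le c_\varepsilon+|U|^2/2$. Gibbs' inequality and Cauchy--Schwarz give
\[
\tilde h(U\mid y_{<n})\le\tilde E[-\log\psi_\varepsilon(U)]\le E[-\log\psi_\varepsilon(U)]+o(1)
\le h(U\mid y_{<n})-\log(1-\varepsilon)+o(1).
\]
As $\varepsilon$ is arbitrary, this proves \eqref{tvent}.

Conditioning also on $w_{<n-\ell}$ can only decrease the left side of \eqref{tvent}. Given $(y_{<n-\ell},w_{<n-\ell})$, the state $x_{n-\ell}$ is a known vector plus a Gaussian vector on $\V'$. Its precision form is
\[
\sum_{j=1}^{n-\ell}|CA^{-j}x|^2+\text{(prior precision of }A^{n-\ell}x_0).
\]
The second term is at most $c_\ell k^{-2}|x|^2$, because $A^{n-\ell}x_0$ contains the independent summand $kA^{-\ell}\nu$. Letting $n\to\infty$ and then $k\to\infty$, the form tends to $\Gamma$ on $\V'$. By (G2) and \eqref{tvent}, $\iota_{\V'}(\ell)\le\cI_\V$. Now let $\ell\to\infty$.

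\emph{Step 3: the tests.} Start from $\V=\{0\}$ and replace $\V$ by $\V'$ repeatedly. We reach a subspace with $\V'=\V$ and $\cI_\V\le\cI_0$. Since $\Delta>0$, it is not $\Xu$. Then $N$ is a norm on $\W$.

For $z\in\W$, the difference $\bar A^{-i}z-A^{-i}z$ lies in $\V$, and its norm is $\lesssim|A^{-i}z|$. By \eqref{absorb}, $D_i(\bar A^{-i}z)\gtrsim|z|$ for all $i$ beyond some $i_0$. So the linear maps
\[
z\longmapsto\frac{d}{ds}f_{i,s\bar A^{-i}z}\Big|_{s=0}\in L^1
\]
have uniformly bounded inverses on their ranges. Extend each coordinate of the inverse to $L^1$ by the Hahn--Banach theorem. This produces uniformly bounded functions $g_i$ for which the derivative of $G_i$ at zero is the identity.

Finally, as in \eqref{absorb}, the displacement $\bar A^{-i}z$ amounts to a shift of the Gaussian vector $(\zeta_\V,v_{\le i})$ that is linear in $z$ and has norm $\lesssim|z|$. The mean of a bounded function of a shifted standard Gaussian vector has second derivatives bounded independently of the dimension. Taylor's formula gives \eqref{slope}. \qed

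\subsection{Proof of Lemma \ref{budget}}
It suffices to bound $I(X;Y_{<m}\mid y_{<n})$ uniformly in $m$. Write $Ox=(CA^tx)_{t<m}$. Let $y^\circ$ be an independent record of $m$ measurements of the plant started at zero. Then $Ox_n+y^\circ$ has the same joint law with $(x_n,y_{<n})$ as the actual block $(y_n,\dots,y_{n+m-1})$. By the chain rule and Lemma \ref{stationary}(c),
\begin{equation}\label{bn}
I(x_n;Ox_n+y^\circ\mid y_{<n})=\sum_{t=m}^{n+m-1}\iota_0(t)-\sum_{t<n}\iota_0(t)\le b_n:=\sum_{t<n}\big(\cI_0-\iota_0(t)\big)=o(n).
\end{equation}
It remains to remove the component $X'=x_n-X\in\V\oplus\Xs$ at bounded cost.

Let $\chi=\zeta_\V+\nu$ and $\chi'=\zeta_\V'+\nu'$, where $\zeta_\V'$ is a copy of $\zeta_\V$, the vectors $\nu,\nu'$ are standard Gaussian in $\Xs$, and all four are independent of each other and of the rest. The mean square error of $x_n$ given $y_{<n}$ is bounded. So (G1) gives $I(X';X'+\chi\mid y_{<n})\le c$, with $c$ independent of $n$ and $m$. We may take $Y_{<m}=O(X+\zeta_\V')+y^\circ$. Then
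\begin{align*}
h(Y_{<m}\mid y_{<n})
&\le h\big(O(X+\chi')+y^\circ\mid y_{<n}\big)\\
&\le h\big(O(X+\chi')+y^\circ\mid y_{<n},X'+\chi\big)+c\\
&\le h\big(O(x_n+\chi+\chi')+y^\circ\mid y_{<n}\big)+c\\
&\le h\big(O(\chi+\chi')+y^\circ\big)+b_n+c .
\end{align*}
The first step adds an independent vector, and the second uses data processing. The third translates by the known vector $O(X'+\chi)$ and then drops the conditioning on it. The fourth uses \eqref{bn} and data processing.

By data processing once more,
\[
h\big(O(\chi+\chi')+y^\circ\big)-h(O\zeta_\V+y^\circ)
\le I(\zeta_\V';\zeta_\V+\zeta_\V')+I\big(\nu+\nu';O(\nu+\nu')+v^\circ\big),
\]
where $v^\circ$ is the measurement noise in $y^\circ$. The right side is bounded by (G1), because $O$ is bounded on $\Xs$ uniformly in $m$. Since $h(Y_{<m}\mid X,y_{<n})=h(O\zeta_\V+y^\circ)$, we obtain $I(X;Y_{<m}\mid y_{<n})\le b_n+c'$. \qed

\subsection{Separation holds for almost every state matrix}
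The following argument is of a standard kind; compare \cite{Hochman}.

\begin{lemma}\label{generic}
If $\mu$ has finite support $\mathcal S$, then $(A,\mu)$ is separated for Lebesgue almost every $A$.
\end{lemma}

\begin{proof}
For almost every $A$, the eigenvalues are simple and nonzero, and $(A,s-s')$ is controllable for all distinct $s,s'\in\mathcal S$. Every left eigenvector is then injective on $\mathcal S$. These properties are preserved by $A\mapsto tA$ for $t>0$. Fix such an $A$, an eigenvalue $\lambda$ with left eigenvector $q$, and $\varepsilon\in(0,1)$. By integration in polar coordinates, it suffices to verify the separation bound for almost every $t$ with $|t\lambda|\ge1+2\varepsilon$.

The quantities to be bounded are the values at $t\lambda$ of at most $|\mathcal S|^{2n}$ nonzero polynomials of degree less than $n$, with coefficients in the finite set $q(\mathcal S-\mathcal S)$. Jensen's formula, applied to the reversed polynomial, shows that each has at most $k$ zeros of modulus at least $1+\varepsilon$, with $k$ independent of $n$.

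Put $\delta_n=(2|\mathcal S|^2)^{-n}$. The set of $t$ for which $t\lambda$ is within $\delta_n$ of one of these zeros has measure $\lesssim2^{-n}$. By the Borel--Cantelli lemma, almost every $t$ avoids this set for all large $n$. The remaining zeros are at distance at least $\varepsilon$ from $t\lambda$. Factoring the polynomials shows that their values have modulus $\gtrsim\varepsilon^n\delta_n^k$, as required.
\end{proof}

\end{document}
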